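\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,bm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\SIG}{\mathfrak{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\emin}{\ee_{\min}}
\newcommand{\eone}{\ee_{\mathrm{1RSB}}}
\newcommand{\asat}{\alpha_{\mathrm{sat}}}
\newcommand{\aG}{\alpha_{\mathrm{Ga}}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
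\DeclareMathOperator{\WP}{WP}

\title{Half-integer fields and the breaking of 1RSB in random regular MAX-NAE-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bartha, Sun, and Zhang (2019) studied the ground state energy of random regular $k$-\textsc{nae-sat} for large $k$, at clause densities between the satisfiability threshold and $4^k/k$. They proved that the 1RSB (survey propagation) prediction is a lower bound in this range, and that the bound is strict above a Gardner threshold of order $4^k/k^3$. Their proof expands a two-step replica symmetry breaking functional to fifth order. We give a short proof that never uses a second step. We move a small mass $\ep$ from the warnings $0,\pm1$ to the values $\pm1/2$ in the one-step interpolation bound. To order $\ep^2$, the bound then improves by an explicit positive multiple of $b\lambda-1$, where $b\lambda$ is the bug proliferation rate. The facts needed to define the prediction come from one estimate in a complex neighborhood, and the interpolation bound is proved directly at zero temperature.
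\end{abstract}

\maketitle

\section{Introduction}

An instance $\GG_N$ of \textbf{random regular $k$-NAE-SAT} has $N$ binary variables and $N\alpha$ clauses. Each clause asks that $k$ literals are not all equal, and each variable occurs $d=k\alpha$ times. For large $k$, Ding, Sly, and Sun \cite{DSS} determined the density $\asat=2^{k-1}\ln2-O(1)$ at which solutions disappear. Past this point the basic quantity is the \textbf{ground state energy} $\emin(\GG_N)$, the least possible number of violated clauses divided by $N$.

For closely related models, the ground state energy was estimated by moment methods in \cite{ANP}, and by comparison with mean-field spin glasses, as $\alpha\to\infty$, in \cite{Sen,Pan18}. The cavity method with \textbf{one-step replica symmetry breaking} (1RSB) proposes an exact value $\eone(\alpha)$. It also comes with a consistency test \cite{MR,KPW}. A change in one message, or ``bug,'' spreads through the graph at a rate $b\lambda$, and the prediction should fail once this rate exceeds one. The corresponding density $\aG$ is called the \textbf{Gardner threshold}, after \cite{Gar}. Bartha, Sun, and Zhang proved that the prediction does fail. The purpose of this paper is to give a simpler proof of their theorem.

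\begin{thm}[{\cite[Theorem 1.1]{BSZ}}]\label{t:main}
There is an absolute constant $k_0$ such that, for $k\ge k_0$ and $\asat\le\alpha=d/k\le4^k/k$, the quantity
\begin{equation}\label{e:diff}
\liminf_{N\to\infty}\Big\{\E[\emin(\GG_N)]-\eone(\alpha)\Big\}
\end{equation}
is well-defined and nonnegative. It is strictly positive whenever $b\lambda_{y_\star}>1$, and in particular for all $\aG<\alpha\le4^k/k$, where $\aG\asymp4^k/k^3$. Here $\eone$, $b\lambda_{y_\star}$, and $\aG$ are defined in \S\ref{ss:onersb} and \S\ref{ss:gardner}.
\end{thm}

\begin{rmk}
The statement in \cite{BSZ} is printed with $\aG\le\alpha$. The proof there, like ours, gives strict positivity when $b\lambda_{y_\star}>1$, and that paper poses the problem of showing that \eqref{e:diff} vanishes for $\alpha\le\aG$. The endpoint depends on a convention, since $b\lambda_{y_\star}$ is defined only for integer $d$. If it is extended to real $\alpha$ by taking $d=\lfloor k\alpha\rfloor$, then the supremum defining $\aG$ increases by $1/k$, and Theorem~\ref{t:main} holds on the closed interval. We claim no strict inequality at a density where $b\lambda_{y_\star}\le1$.
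\end{rmk}

The proof in \cite{BSZ} starts from a two-step (2RSB) interpolation bound. It perturbs a probability measure on probability measures together with the second Parisi parameter, and finds the gain at fifth order. We use only the one-step bound, keep its Parisi parameter fixed, and take two derivatives along a curve of measures on $\{0,\pm\frac12,\pm1\}$. The result is the identity \eqref{e:perturb}. A second simplification concerns the definition of $\eone$. The binomial estimates and covariance calculations by which \cite{BSZ} proves contraction and convexity are replaced by one lemma, followed by Rouch\'e's theorem and Cauchy's inequalities.

The idea of testing a zero-temperature solution against non-integer fields comes from physics; see M\'ezard and Parisi \cite{MP}. Montanari, Parisi, and Ricci-Tersenghi \cite[\S IV]{MPR} argued nonrigorously, for $k$-\textsc{sat} and $k$-\textsc{xorsat}, that this test is equivalent to the 2RSB one. The closest rigorous precedent is due to Harangi \cite[\S4]{Har}. He improved the 1RSB bound on the independence ratio of random regular graphs of degree at most $19$ by numerical optimization over richer field distributions within the one-step bound. See also \cite[Appendix A.4]{IR} for a perturbative treatment of his three-atom bound. Our contribution is to carry out this idea exactly for \textsc{nae-sat}, so that it recovers the full criterion $b\lambda>1$.

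The rest of this section defines the objects in Theorem~\ref{t:main} and states the five propositions from which it follows. All five are proved below. Apart from textbook facts, the only outside input is the formula for $\asat$ from \cite{DSS}, stated in \S\ref{ss:sat}.

\begin{dfn}[random regular \textsc{nae-sat}]
Attach $d$ half-edges to each of $N$ variables and $k$ half-edges to each of $N\alpha$ clauses, where $\alpha=d/k$ and $N\alpha$ is an integer. Match the two families uniformly at random, and give each edge $e$ an independent uniform sign $L_e$. This is $\GG_N$. An assignment $\sigma\in\{\pm1\}^N$ \textbf{violates} a clause if $L_e\sigma_{v(e)}$ is the same for all $k$ of its edges, where $v(e)$ is the variable on $e$.
\end{dfn}

\subsection{Explicit 1RSB prediction}\label{ss:onersb}
Write $z^\pm=\max\{\pm z,0\}$. For finite vectors $h,u$ with entries in $[-1,1]$, let
\begin{equation}\label{e:local}
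\begin{gathered}
U(h)=\min_ih_i^--\min_ih_i^+,\qquad \theta(h)=|U(h)|,\\
\varphi(u)=\min_{\sigma=\pm1}\sum_a(\sigma u_a)^-
=\frac12\Big(\sum_a|u_a|-\Big|\sum_au_a\Big|\Big).
\end{gathered}
\end{equation}
Thus $\theta(h)$ equals $\min_i|h_i|$ if the $h_i$ all have the same sign, and zero otherwise. It is the cost of a clause whose variables feel the fields $h_i$. For $\sigma=\pm1$ we have $\theta(\sigma,h)=(\sigma U(h))^-$, so $U(h)$ is the field that a clause passes to its remaining variable. The cost of a variable that receives the fields $u_a$ is $\varphi(u)$.

The 1RSB prediction uses only the fields $1,-1,0$, called \textbf{warnings} and denoted $\mathtt0,\mathtt1,\mathtt f$ in \cite{BSZ}. Let $\rho_x$ be the symmetric law on warnings with mass $x$ at zero. If $h_1,\ldots,h_k$ are i.i.d.\ from $\rho_x$, then $U(h_2,\ldots,h_k)$ has law $\rho_{1-w}$ and $\E\,\eta^{\theta(h_1,\ldots,h_k)}=G$, where
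\[
w=w(x)=2\Big(\frac{1-x}2\Big)^{k-1},\qquad G=1-\frac{(1-\eta)(1-x)w}2 .
\]
With $u_1,\ldots,u_n$ i.i.d.\ from $\rho_{1-w}$, define the following polynomials in $(x,\eta)$:
\[
Z_n=\E\,\eta^{\varphi(u)},\qquad Z_{n,j}=\E\big[\eta^{\varphi(u)}\,;\,u_1+\cdots+u_n=j\big].
\]
The \textbf{survey propagation} (SP) map and its free energy are
\[
T(x,\eta)=\frac{Z_{d-1,0}}{Z_{d-1}},\qquad F(x,\eta)=\ln Z_d-\alpha(k-1)\ln G .
\]
They will be evaluated at $\eta=e^{-y}$. Throughout the paper we write
\[
t=e^{-y/2},\qquad c=\frac{\alpha}{2^{k-1}\ln2},\qquad
\gamma(y)=2c(1-t)^2,\qquad \Gamma(y)=c\big(1-(1+y)e^{-y}\big).
\]
As in \cite{BSZ}, we consider $y$ with $\gamma(y)\asymp1$. To be precise, fix any constant $K\ge4$ and let
\[
I=\big\{y\in(0,\infty]:1/K\le\gamma(y)\le K\big\},
\]
with $e^{-y}=ye^{-y}=0$ at $y=\infty$. The constant $k_0$ and the constants implied by $O$, $\Omega$, $\asymp$ depend only on $K$, unless we say otherwise. Taking $K=4$ makes them absolute.

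\begin{ppn}[proved in Section~\ref{s:sp}]\label{p:sp}
Let $k\ge k_0$, $\asat\le\alpha\le4^k/k$, and $y\in I$. The equation $x=T(x,e^{-y})$ has exactly one solution $x_y$ in $[0,1/k^2]$, and $x_y\asymp2^{-k\gamma(y)/2}(1+ckt)^{-1/2}$.
\end{ppn}

The free energy, energy, and \textbf{complexity} at this fixed point are
\[
\FF(y)=F(x_y,e^{-y}),\qquad
\ee(y)=e^{-y}\frac{\partial F}{\partial\eta}(x_y,e^{-y}),\qquad
\SIG(y)=\FF(y)+y\ee(y).
\]
In \cite{BSZ}, each of $\FF$ and $\ee$ has a clause term with coefficient $\alpha$ and an edge term with coefficient $-d$. We have merged them, since the edge cost $\I\{h_1U(h_2,\ldots,h_k)=-1\}$ equals the clause cost $\theta(h_1,\ldots,h_k)$.

\begin{ppn}[proved in Section~\ref{s:sp}]\label{p:eone}
Let $k\ge k_0$ and $\asat\le\alpha\le4^k/k$. The function $\SIG$ is strictly decreasing on $I$ and smooth at finite $y$. It has a unique root $y_\star\in I$, which is finite if $\alpha>\asat$ and satisfies $\Gamma(y_\star)=1+O(e^{-\Omega(k)})$. The \textup{\textbf{1RSB ground state energy}} is
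\[
\eone(\alpha)\equiv\ee(y_\star)=-\inf\Big\{\frac{\FF(y)}y:y\in I,\ y<\infty\Big\}.
\]
\end{ppn}

\subsection{Explicit Gardner threshold}\label{ss:gardner}
Let $b=(d-1)(k-1)$. Given $h\in\{0,\pm1\}^b$, cut it into $d-1$ blocks of length $k-1$ and apply $U$ to each block. Call the resulting vector $u(h)$, and let $\WP(h)=\sgn\sum_au_a(h)$. Suppose that $x=T(x,e^{-y})\in(0,1)$, and let $h=(h_1,h')$ have i.i.d.\ entries from $\rho_x$. The \textbf{stability matrix} is the $6\times6$ matrix, indexed by ordered pairs of distinct warnings, with entries
\begin{equation}\label{e:B}
\bm B_{ij,i'j'}=
\frac{\rho_x(i')\,\E\big[e^{-y\varphi(u(j',h'))}\,;\,\WP(i',h')=i,\ \WP(j',h')=j\big]}
{\E\big[e^{-y\varphi(u(h))}\,;\,\WP(h)=i\big]}.
\end{equation}
Let $\lambda$ be its largest eigenvalue, written $\lambda_y$ when $x=x_y$.

\begin{ppn}[proved in Section~\ref{s:gardner}]\label{p:gardner}
For $k\ge k_0$, the Gardner threshold
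\[
\aG\equiv\sup\big\{\alpha=d/k\in[\asat,4^k/k]:b\lambda_{y_\star}\le1\big\}
\]
satisfies $\aG\asymp4^k/k^3$.
\end{ppn}

\subsection{Interpolation bound and half-integer fields}
Let $\mu$ be any symmetric, finitely supported law on $[-1,1]$. Take $h_1,\ldots,h_k$ i.i.d.\ from $\mu$, and let $u_1,\ldots,u_d$ be independent copies of $U(h_2,\ldots,h_k)$. Define
\[
\cW(\mu)=\E e^{-y\varphi(u_1,\ldots,u_d)},\qquad
\cG(\mu)=\E e^{-y\theta(h_1,\ldots,h_k)},\qquad
\Phi_y(\mu)=\ln\cW(\mu)-\alpha(k-1)\ln\cG(\mu).
\]
In particular $\Phi_y(\rho_x)=F(x,e^{-y})$. The next two propositions hold for all $k\ge3$ and $d\ge2$.

\begin{ppn}[proved in Section~\ref{s:interp}]\label{p:interp}
For every such $\mu$ and every $0<y<\infty$,
\[
\liminf_{N\to\infty}\E[\emin(\GG_N)]\ge-\frac{\Phi_y(\mu)}y .
\]
\end{ppn}

\begin{ppn}[proved in Section~\ref{s:gardner}]\label{p:perturb}
Let $0<y<\infty$, suppose $x=T(x,e^{-y})\in(0,1)$, and put $p=(1-x)/2$. There are symmetric laws $\mu_\ep$ on $\{0,\pm\frac12,\pm1\}$ such that, as $\ep\downarrow0$ with all else fixed,
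\begin{equation}\label{e:perturb}
\Phi_y(\mu_\ep)=F(x,e^{-y})+\frac{d\,t(1-t^2)}{(k-1)p^{k-2}G}\,(1-b\lambda)\,\ep^2+o(\ep^2).
\end{equation}
\end{ppn}

Bounds like Proposition~\ref{p:interp} are well known \cite{FL,PT,LO,SSZ}, and the analogous zero-temperature functional for random $k$-\textsc{sat} appears in \cite{Pan26}. The 2RSB bound used in \cite{BSZ} is deduced from \cite{SSZ}. The one-step case is short enough that we prove it in full.

\subsection*{Organization of paper}
Section~\ref{s:sp} analyzes the SP fixed point and proves Propositions~\ref{p:sp} and~\ref{p:eone}. Section~\ref{s:gardner} proves Propositions~\ref{p:gardner} and~\ref{p:perturb} and deduces the theorem. Section~\ref{s:interp} proves Proposition~\ref{p:interp}. The central calculation is in \S\ref{ss:perturb}, and it uses no large-$k$ estimates.

\section{Tree recursions and 1RSB value}\label{s:sp}

We first record two exact identities (\S\ref{ss:stat}). From \S\ref{ss:complex} to the end of the section we assume $k\ge k_0$ and $\asat\le\alpha\le4^k/k$, so that $1/2\le c\le2^k$. We construct the fixed point in \S\ref{ss:complex}, treat $y=\infty$ in \S\ref{ss:sat}, and find $y_\star$ in \S\ref{ss:ground}.

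\subsection{Stationarity}\label{ss:stat}
Let $x,\eta\in[0,1)$. For warnings $u_a$, formula \eqref{e:local} gives
\begin{equation}\label{e:addone}
\varphi(u_1,\ldots,u_n)=\varphi(u_2,\ldots,u_n)+\I\{u_1(u_2+\cdots+u_n)<0\}.
\end{equation}
Take $n=d$. The conditional mean of $\eta^\varphi$ is $Z_{d-1}$ given $u_1=0$, and $Z_{d-1}\{1-(1-\eta)(1-T)/2\}$ given $u_1=\pm1$. Hence
\begin{equation}\label{e:ratio}
\tilde G\equiv\frac{Z_d}{Z_{d-1}}=1-\frac{(1-\eta)(1-T)w}2,
\end{equation}
and $\partial_xZ_d=-d\,w'Z_{d-1}(1-\eta)(1-T)/2$. Also $\alpha(k-1)\partial_xG=-d\,w'(1-\eta)(1-x)/2$. It follows that
\begin{equation}\label{e:stat}
\frac{\partial F}{\partial x}
=\frac{d\,w'(1-\eta)}2\Big(\frac{1-x}G-\frac{1-T}{\tilde G}\Big)
=\frac{d\,|w'|(1-\eta)}{2G\tilde G}\,(x-T).
\end{equation}
In particular, at a fixed point of $T$ we have $Z_d=Z_{d-1}G$ and $\partial_xF=0$.

\subsection{The SP map in a complex neighborhood}\label{ss:complex}
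Fix $y\in I$ and write $\gamma=\gamma(y)$. By the definition of $I$,
\begin{equation}\label{e:dich}
1-t\asymp c^{-1/2},\qquad\text{so either $t\ge1/2$ or $c\asymp1$.}
\end{equation}
Put $r=1/(k^2\sqrt c)$ and $\delta=2^{-k/(2K)}$. We let $(x,\eta)$ range over
\[
\cD=\big\{(x,\eta)\in\mathbb C^2:|x|\le2/k^2,\ |\im x|\le r,\ |\eta-t^2|\le r\big\}.
\]
On $\cD$ we have $|\eta|\le1$, $|w|=2^{2-k}(1+O(1/k))$, and $\arg w=O(kr)$. Let $A=1-w(1-\eta)/2$. As in \cite{BSZ}, the basic estimate rests on the gap between the arithmetic and geometric means of $1$ and $\eta$.

\begin{lem}\label{l:est}
For $(x,\eta)\in\cD$ and $d-2\le n\le d$,
\begin{equation}\label{e:est.complex}
\frac{Z_n}{2A^n}=1+O(\delta),\qquad \frac{Z_{n,0}}{A^n}=O\Big(\frac\delta{\sqrt c}\Big).
\end{equation}
If moreover $x$ is real and $\eta=t^2$, then
\begin{equation}\label{e:est.real}
0\le tZ_{n,1}\le Z_{n,0}\asymp A^n\,2^{-k\gamma/2}(1+ckt)^{-1/2}.
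\end{equation}
\end{lem}

\begin{proof}
Let $B=|1-w|+|w||\eta|^{1/2}$ and $D(z)=|z|-\re z$. Since $A=(1-w)+w/2+w\eta/2$,
\[
\re A-B=\frac{|w|}2\big(1-|\eta|^{1/2}\big)^2-D(1-w)-\frac{D(w)+D(w\eta)}2 .
\]
From $0\le D(z)\le|z|(\arg z)^2$ we see that $D(w)$ and $D(1-w)$ are $O(|w|/(k^2c))$. If $t\ge1/2$, then $\arg(w\eta)=O(kr)$ and $|\eta|^{1/2}=t+O(r)$. Otherwise $c\asymp1$, and we use $D(w\eta)\le D(w)+2|w|r$ and $|\eta|^{1/2}=t+O(\sqrt r)$. In both cases $D(w\eta)=O(|w|/(k^2c))$ and $1-|\eta|^{1/2}=(1-t)(1+O(1/k))$. Therefore
\[
\re A-B=\frac{\gamma}{2^kc}\big(1+O(1/k)\big)=\frac{k\gamma\ln2+O(1)}{2d}.
\]
As $\re A=1+O(2^{-k})$, this yields
\begin{equation}\label{e:BA}
(B/|A|)^n\le(B/\re A)^n\asymp2^{-k\gamma/2}\le\delta .
\end{equation}

For complex $x$, the expectations defining $Z_n$ and $Z_{n,j}$ are finite sums with weights $1-w$, $w/2$, $w/2$ in each coordinate. Let $\ell_\pm$ be the number of $u_a$ equal to $\pm1$. Then $\varphi(u)=\min\{\ell_+,\ell_-\}$, so
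\[
\eta^{\varphi(u)}=\eta^{\ell_+}+\eta^{\ell_-}-\eta^{\max\{\ell_+,\ell_-\}}.
\]
The first two terms each contribute $A^n$ to $Z_n$. The third has modulus at most $|\eta|^{(\ell_++\ell_-)/2}$, so its contribution has modulus at most $B^n$. With \eqref{e:BA}, this proves the first half of \eqref{e:est.complex}.

If $\sum_au_a=j\ge0$, then $\varphi(u)+j/2=(\ell_++\ell_-)/2$. Hence $|\eta|^{j/2}|Z_{n,j}|\le B^nP_j$, with equality when $x$ is real and $\eta\ge0$. Here $P_j$ is the probability that a lazy simple random walk, which moves with probability $q=|w||\eta|^{1/2}/B$, is at $j$ after $n$ steps:
\[
P_j=\frac1{2\pi}\int_{-\pi}^\pi(1-q+q\cos s)^n\cos(js)\,ds .
\]
Since $q=O(2^{-k})$, we have $-\ln(1-q+q\cos s)\asymp qs^2$ on $[-\pi,\pi]$. Thus
\[
P_1\le P_0\asymp(1+nq)^{-1/2}\asymp\big(1+ck|\eta|^{1/2}\big)^{-1/2},
\]
which is $O(c^{-1/2})$ by \eqref{e:dich}. The remaining claims now follow from \eqref{e:BA}.
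\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sp}]
By \eqref{e:est.complex}, the rational function $T$ has no pole on $\cD$, and $|T|=O(\delta/\sqrt c)<r/2$ there. By Rouch\'e's theorem, for $|\eta-t^2|\le r$ the function $x-T(x,\eta)$ has exactly one zero $x(\eta)$ in $\{|x|<r\}$, counted with multiplicity. By the implicit function theorem $x(\eta)$ is holomorphic, and
\begin{equation}\label{e:xsmall}
x(\eta)=T(x(\eta),\eta)=O(\delta/\sqrt c).
\end{equation}
For real $\eta\ge0$ in this disc, $T(\cdot,\eta)$ maps $[0,1/k^2]$ into $[0,r/2]\subseteq[0,1/k^2]$. So it has a fixed point in $[0,1/k^2]$, and any such point equals $x(\eta)$. The order of $x_y=x(t^2)$ is given by \eqref{e:est.complex} and \eqref{e:est.real}.
\end{proof}

\subsection{The satisfiability threshold}\label{ss:sat}
We recall the description of $\asat$ in \cite[Theorem~1, equation~(1), and Proposition~3.11]{DSS}, whose variable $q$ is our $1-x$. For $k\ge k_0$ and real $d$ with $2^{k-1}-2\le d/(k\ln2)\le2^{k-1}$, the equation
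\begin{equation}\label{e:dss.fp}
x=\frac{(1-w)^{d-1}}{2(1-w/2)^{d-1}-(1-w)^{d-1}},\qquad w=w(x),
\end{equation}
has a unique solution in $[0,2^{-k}]$. Evaluated at this solution, the expression
\begin{equation}\label{e:dss}
\ln\frac2{1+x}+(d-1)\ln\Big(1-\frac w2\Big)-\Big(d-\frac dk-1\Big)\ln\Big(1-\frac{(1-x)w}2\Big)
\end{equation}
is decreasing in $d$ on this interval, and its unique zero there is $k\asat$.

\begin{lem}\label{l:infty}
If $\infty\in I$, then $\FF(\infty)\le0$, with strict inequality when $\alpha>\asat$.
\end{lem}

\begin{proof}
At $\eta=0$ we have $A=1-w/2$, $Z_{n,0}=(1-w)^n$, and $Z_n=2A^n-Z_{n,0}$. So \eqref{e:dss.fp} is the equation $x=T(x,0)$, and at a solution $Z_d=Z_{d-1}G=2A^{d-1}G/(1+x)$. If $c\le1$, it follows that $\FF(\infty)$ equals \eqref{e:dss}, and we are done.

Suppose $c>1$. Since $T(0,0)>0$, uniqueness of the fixed point gives $T(x,0)>x$ on $[0,x_\infty)$. Thus $\FF(\infty)\le F(0,0)$ by \eqref{e:stat}. At $x=\eta=0$ we have $G=A=1-2^{1-k}$ and $Z_d\le2A^d$. Therefore $F(0,0)\le\ln2+\alpha\ln(1-2^{1-k})<(1-c)\ln2<0$.
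\end{proof}

\subsection{Ground state energy}\label{ss:ground}

\begin{proof}[Proof of Proposition~\ref{p:eone}]
Fix $y\in I$. On the disc $|\eta-t^2|\le r$, put $x=x(\eta)$ and
\[
f(\eta)=F(x(\eta),\eta)=\ln2+\alpha\ln A+\ln\frac{Z_d}{2A^d}-\alpha(k-1)\ln\frac GA .
\]
The last three logarithms have arguments close to one, so $f$ is holomorphic. We have
\[
\alpha(1-A)=c(1-\eta)(1-x)^{k-1}\ln2=O(\sqrt c),\qquad
\alpha(1-A)^2=O(2^{-k}),\qquad G-A=x(1-A).
\]
Together with \eqref{e:est.complex} and \eqref{e:xsmall}, these give
\[
f(\eta)=\{1-c(1-\eta)\}\ln2+O(k\delta)
\]
on the whole disc. By Cauchy's inequalities, at the center $\eta=t^2=e^{-y}$,
\[
f'(\eta)=c\ln2+O(k^3\delta\sqrt c),\qquad f''(\eta)=O(k^5\delta c).
\]
By \eqref{e:stat}, $\ee(y)=\eta f'(\eta)$, which equals $-\FF'(y)$ for finite $y$. For such $y$ it follows that
\[
\SIG'(y)=y\ee'(y)=-y\{\eta f'(\eta)+\eta^2f''(\eta)\}=-cy\eta\{\ln2+O(k^5\delta)\}<0 .
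\]
Also $\SIG(y)=f(\eta)+y\eta f'(\eta)$ is continuous on all of $I$. Since $y\eta\le1-\eta=O(c^{-1/2})$,
\begin{equation}\label{e:sigma}
\SIG(y)=\{1-\Gamma(y)\}\ln2+O(k^3\delta).
\end{equation}

Next, $\Gamma-\gamma/2$ and $\gamma'-\Gamma'$ both equal $ct\{2(1-t)-yt\}$, which is nonnegative because $e^{y/2}\ge1+y/2$. As $\gamma(0)=\Gamma(0)=0$, we obtain
\begin{equation}\label{e:gammas}
\gamma/2\le\Gamma\le\gamma .
\end{equation}
At the left endpoint of $I$ we have $\Gamma\le1/K$, so $\SIG>0$. If the right endpoint is finite, then $\Gamma\ge K/2$ there, so $\SIG<0$. Otherwise Lemma~\ref{l:infty} applies to $\SIG(\infty)=\FF(\infty)$. Hence there is a unique root $y_\star$, which is finite if $\alpha>\asat$, and \eqref{e:sigma} gives the estimate on $\Gamma(y_\star)$.

Finally, $(\FF(y)/y)'=-\SIG(y)/y^2$. So the infimum of $\FF(y)/y$ is its limit as $y\to y_\star$. This limit is $-\ee(y_\star)$, including when $y_\star=\infty$, where both are zero.
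\end{proof}

\section{Gardner threshold and half-integer perturbation}\label{s:gardner}

In this section $x\in(0,1)$ is a fixed point of $T$ at $\eta=t^2$. We write $p=(1-x)/2$ and $S_j=Z_{d-2,j}$.

\subsection{Gardner eigenvalue}
The following formula appears in \cite{BSZ}. We include its derivation.

\begin{lem}\label{l:lambda}
For $k\ge3$ and $d\ge2$, we have $\lambda=p^{k-2}(S_0+tS_1)/Z_{d-1}$.
\end{lem}

\begin{proof}
The denominator in \eqref{e:B} is $\rho_x(i)Z_{d-1}$, and a diagonal conjugation removes the factor $\rho_x(i')/\rho_x(i)$. Changing $h_1$ affects $u_1$ only if the other $k-2$ entries of its block are all $1$ or all $-1$. Each of these cases has probability $p^{k-2}$, and $u_1$ changes by at most one. So the rows $(1,-1)$ and $(-1,1)$ vanish, and deleting these two indices preserves the nonzero eigenvalues.

Let $R=u_2+\cdots+u_{d-1}$. In column $(0,1)$, $u_1$ changes from $0$ to $-1$. This gives row $(0,-1)$ if $R=0$ and row $(1,0)$ if $R=1$. By \eqref{e:addone}, the respective weights are $S_0$ and $t^2S_1$. In column $(1,0)$, $u_1$ changes from $-1$ to $0$. This gives row $(-1,0)$ if $R=0$ and row $(0,1)$ if $R=1$, with weights $S_0$ and $S_1$. By symmetry, the matrix on the indices $(0,1),(0,-1),(1,0),(-1,0)$ is
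\[
\frac{p^{k-2}}{Z_{d-1}}
\begin{pmatrix}0&S_0&S_1&0\\ S_0&0&0&S_1\\ t^2S_1&0&0&S_0\\ 0&t^2S_1&S_0&0\end{pmatrix}.
\]
It has the eigenvector $(1,1,t,t)$ with the stated eigenvalue. For $t>0$ this vector is positive, so the eigenvalue is the largest one. The case $t=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gardner}]
Take $y=y_\star$ and $x=x_y$. Then $bp^{k-2}\asymp ck^2$, so Lemmas~\ref{l:est} and~\ref{l:lambda} give
\[
b\lambda\asymp ck^2\,2^{-k\gamma/2}(1+ckt)^{-1/2}.
\]
By \eqref{e:gammas} and Proposition~\ref{p:eone}, $\gamma\ge1-O(1/k)$. If $c\le k^2$, it follows that $b\lambda=O(k^42^{-k/2})<1$. If $c\ge k^2$, then $y=O(1/k)$ by \eqref{e:dich}. Both $\gamma$ and $\Gamma$ then equal $\frac12cy^2(1+O(1/k))$, so $\gamma=1+O(1/k)$ and
\[
b\lambda\asymp(ck^3/2^k)^{1/2}\asymp(\alpha k^3/4^k)^{1/2}.
\]
Thus $b\lambda<1$ when $\alpha k^3/4^k$ is below a small constant, and $b\lambda>1$ when it is above a large one.
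\end{proof}

\subsection{Perturbation by half-integer fields}\label{ss:perturb}

\begin{proof}[Proof of Proposition~\ref{p:perturb}]
Let $v=p^{k-1}=w/2$. Define the symmetric law $\mu_\ep$ on $\{0,\pm\frac12,\pm1\}$ by
\[
\mu_\ep(\{1\})^{k-1}=v-\ep,\qquad \mu_\ep(\{\tfrac12,1\})^{k-1}=v+t\ep .
\]
Since $0<p<1/2$, this is a probability measure for small $\ep\ge0$, and $\mu_0=\rho_x$.

\smallskip\noindent\emph{Clause term.}
Let $\kappa=k/(k-1)$. Then $\P(\theta\ge\frac12)=2(v+t\ep)^\kappa$ and $\P(\theta=1)=2(v-\ep)^\kappa$. As $e^{-y\theta}=t^{2\theta}$,
\begin{equation}\label{e:clause}
\cG(\mu_\ep)=1-2(1-t)\big\{(v+t\ep)^\kappa+t(v-\ep)^\kappa\big\}
=G-\frac{k\,t(1-t^2)}{(k-1)^2p^{k-2}}\,\ep^2+o(\ep^2).
\end{equation}
Here the linear terms cancel, and we used $\kappa(\kappa-1)=k/(k-1)^2$ and $v^{\kappa-2}=p^{2-k}$.

\smallskip\noindent\emph{Variable term.}
The law of $u_a$ has mass $v-\ep$ at each of $\pm1$, mass $(1+t)\ep$ at each of $\pm\frac12$, and mass $1-2v-2t\ep$ at zero. By \eqref{e:local},
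\[
e^{-y\varphi(u)}=g\Big(\sum_au_a\Big)\prod_at^{|u_a|},\qquad g(z)=t^{-|z|}.
\]
On functions $\psi:\frac12\mathbb Z\to\mathbb R$, write the operator $\psi\mapsto\E[t^{|u_1|}\psi(\cdot+u_1)]$ as $\mathsf P+\ep\mathsf X$, where
\begin{align*}
\mathsf P\psi(z)&=(1-2v)\psi(z)+vt\{\psi(z-1)+\psi(z+1)\},\\
\mathsf X\psi(z)&=\sqrt t\,(1+t)\{\psi(z-\tfrac12)+\psi(z+\tfrac12)\}-t\{\psi(z-1)+2\psi(z)+\psi(z+1)\}.
\end{align*}
These convolution operators commute, and $\cW(\mu_\ep)=[(\mathsf P+\ep\mathsf X)^dg](0)$. Direct substitution gives
\[
\mathsf Xg(z)=\begin{cases}
2(1+t)-t(2/t+2)=0,&z=0,\\
t^{-1/2}\{(1+t)^2-(1+3t)\}=-\sqrt t\,(1-t),&|z|=\frac12,\\
g(z)\{(1+t)^2-(1+t)^2\}=0,&|z|\ge1.
\end{cases}
\]
Consequently, at integer points,
\[
\mathsf Xg=0,\qquad \mathsf X^2g=-t(1-t^2)\big(\I_{-1}+2\cdot\I_0+\I_1\big).
\]
The operator $\mathsf P$ takes only integer steps, and $[\mathsf P^{d-2}\I_j](0)=t^{|j|}S_{|j|}$ for $j\in\mathbb Z$. So the binomial theorem yields
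\begin{equation}\label{e:variable}
\cW(\mu_\ep)=Z_d-d(d-1)\,t(1-t^2)(S_0+tS_1)\,\ep^2+o(\ep^2).
\end{equation}

\smallskip\noindent\emph{Combination.}
Recall from \eqref{e:ratio} that $Z_d=Z_{d-1}G$. By \eqref{e:clause}, \eqref{e:variable}, and $\alpha k=d$,
\[
\Phi_y(\mu_\ep)-\Phi_y(\mu_0)=\frac{d\,t(1-t^2)}G
\bigg\{\frac1{(k-1)p^{k-2}}-\frac{(d-1)(S_0+tS_1)}{Z_{d-1}}\bigg\}\ep^2+o(\ep^2).
\]
By Lemma~\ref{l:lambda}, this is \eqref{e:perturb}.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Propositions~\ref{p:sp} and~\ref{p:eone} show that $\eone(\alpha)$ is well-defined, and Proposition~\ref{p:gardner} gives $\aG\asymp4^k/k^3$. Apply Proposition~\ref{p:interp} with $\mu=\rho_{x_y}$ and optimize over finite $y\in I$. This shows that \eqref{e:diff} is nonnegative.

Now suppose $b\lambda_{y_\star}>1$, which holds by definition if $\aG<\alpha\le4^k/k$. The proof of Proposition~\ref{p:gardner} shows that $c>k^2$, so $y_\star$ is finite. By Proposition~\ref{p:perturb}, $\Phi_{y_\star}(\mu_\ep)<\FF(y_\star)$ for some $\ep>0$ that does not depend on $N$. Proposition~\ref{p:interp} then gives
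\[
\liminf_{N\to\infty}\E[\emin(\GG_N)]\ge-\frac{\Phi_{y_\star}(\mu_\ep)}{y_\star}
>-\frac{\FF(y_\star)}{y_\star}=\eone(\alpha).\qedhere
\]
\end{proof}

\section{Interpolation at zero temperature}\label{s:interp}

It remains to prove Proposition~\ref{p:interp}. The convexity inequality is that of \cite{FL,PT}, and the random schedule for exchanging clauses is that of \cite{Sal,LO}. As in \cite{BGT}, we work with the optimum itself. The Poisson energy levels are those of \cite{MP}. In this section, implied constants may depend on everything except $N$.

\subsection{Interpolating systems}
Let $\xi_1<\xi_2<\cdots$ be the points of a Poisson process on $\mathbb R$ with intensity $ye^{y\xi}d\xi$. Suppose that $(X_s)_{s\ge1}$ are bounded, i.i.d., and independent of this process. The number of $s$ with $\xi_s+X_s\le z$ is Poisson with mean $e^{yz}\E e^{-yX_1}$. So $\min_s(\xi_s+X_s)$ is distributed as a translate of $\xi_1$, and
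\begin{equation}\label{e:gumbel}
\E\min_s(\xi_s+X_s)=\E\xi_1-\frac1y\ln\E e^{-yX_1}.
\end{equation}

For $km+n\le Nd$, place $m$ ordinary clauses and $n$ \textbf{unary clauses} on distinct variable half-edges, chosen uniformly at random. An ordinary clause takes $k$ half-edges and has independent uniform signs. A unary clause $a$ takes one half-edge, at a variable $v(a)$. It carries independent copies $(u_{a,s})_{s\ge1}$ of $U(h_2,\ldots,h_k)$, where the $h_i$ are i.i.d.\ from $\mu$. For $\omega=(s,\sigma)\in\mathbb N\times\{\pm1\}^N$, let
\[
H(\omega)=\xi_s+\#\{\text{ordinary clauses violated by }\sigma\}+\sum_a(\sigma_{v(a)}u_{a,s})^-,
\]
and put $\cE(m,n)=\E\min H-\E\xi_1$. Adding a clause of either type increases $\min H$ by an amount in $[0,1]$. The two extreme cases are
\begin{equation}\label{e:ends}
\cE(N\alpha,0)=N\E[\emin(\GG_N)],\qquad \cE(0,Nd)=-\frac Ny\ln\cW(\mu).
\end{equation}
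The second follows from \eqref{e:gumbel}, with $X_s$ a sum of $N$ independent copies of $\varphi(u_1,\ldots,u_d)$.

\begin{lem}\label{l:step}
Let $\Delta=-y^{-1}\ln\cG(\mu)\in[0,1]$. If $\ell=Nd-km-n\ge k$, then
\[
\cE(m,n+1)\le\frac1k\,\cE(m+1,n)+\frac{k-1}k\big\{\cE(m,n)+\Delta\big\}+\frac k\ell .
\]
\end{lem}

\begin{proof}
Sample the $(m,n)$ system, and consider two kinds of random function $\psi(s,\sigma)$. The first is $L\sigma_v$, where $L$ is a uniform sign and $v$ owns a uniformly chosen unused half-edge. The second is $h_s$, where $(h_s)_{s\ge1}$ is a fresh i.i.d.\ sequence from $\mu$. Given the system, sample $\psi_1,\ldots,\psi_k$ independently, $j$ of the first kind and $k-j$ of the second. Let $\Delta_j$ be the expected increase of $\min H$ when $\theta(\psi_1,\ldots,\psi_k)$ is added to $H$. Then
\begin{equation}\label{e:deltas}
\Delta_k\le\cE(m+1,n)-\cE(m,n)+\frac{k^2}\ell,\qquad
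\Delta_1=\cE(m,n+1)-\cE(m,n),\qquad \Delta_0=\Delta .
\end{equation}
The first relation holds because the $k$ half-edges are distinct with probability at least $1-k^2/\ell$. The second follows from $\theta(\sigma,h)=(\sigma U(h))^-$, as the symmetry of $\mu$ absorbs the sign $L$. For the third, condition on the positions and signs of the clauses. The variables $X_s=\min_\sigma H(s,\sigma)-\xi_s$ are then i.i.d., and each is increased by an independent copy of $\theta(h_1,\ldots,h_k)$. Apply \eqref{e:gumbel} before and after this change.

Now condition on the whole system and fix $z\ge0$. Let $\beta(\omega)=\min H+z-H(\omega)$. The set $\Lambda=\{\omega:\beta(\omega)\ge0\}$ is finite and nonempty. The increase exceeds $z$ if and only if $\theta(\psi_1,\ldots,\psi_k)>\beta$ on $\Lambda$. By the definition of $\theta$, this means that there is $\tau\in\{\pm1\}^\Lambda$, necessarily unique, such that $\tau\psi_i>\beta$ on $\Lambda$ for every $i$. So the increase exceeds $z$ with conditional probability
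\[
\sum_{\tau\in\{\pm1\}^\Lambda}P_\tau^{\,j}\,Q_\tau^{\,k-j},
\]
where $P_\tau$ and $Q_\tau$ are the conditional probabilities of $\{\tau\psi>\beta\text{ on }\Lambda\}$ for the two kinds of $\psi$. We have $kPQ^{k-1}\le P^k+(k-1)Q^k$ for $P,Q\ge0$. Sum this over $\tau$, integrate over $z$, and average over the system to get $k\Delta_1\le\Delta_k+(k-1)\Delta_0$. The lemma follows from \eqref{e:deltas}.
\end{proof}

\subsection{Proof of the bound}

\begin{proof}[Proof of Proposition~\ref{p:interp}]
Set $\cE(m,n)=0$ when $km+n>Nd$, so that $0\le\cE\le Nd$ everywhere. Let $n_0=Nd-\lceil N^{2/3}\rceil$. Let $M_i$ be the number of successes in the first $i$ of a sequence of independent trials with success probability $1/k$, and put
\[
a_i=\E\,\cE(M_i,n_0-i),\qquad 0\le i\le n_0 .
\]
For $i<n_0$, the pair $(m,n)=(M_i,n_0-i-1)$ has $\ell\ge N^{2/3}-(kM_i-i)$. By Hoeffding's inequality, $\ell\ge N^{2/3}/2$ except with probability $\exp(-\Omega(N^{1/3}))$. Averaging Lemma~\ref{l:step} over $M_i$ therefore gives
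\[
a_i\le a_{i+1}+\frac{k-1}k\,\Delta+O(N^{-2/3}).
\]
Summing over $i$, we find $a_0\le a_{n_0}+N\alpha(k-1)\Delta+O(N^{1/3})$. Since each clause adds between zero and one to the minimum, $a_0\ge\cE(0,Nd)-\lceil N^{2/3}\rceil$ and $a_{n_0}\le\cE(N\alpha,0)$. By \eqref{e:ends},
\[
\E[\emin(\GG_N)]\ge-\frac1y\ln\cW(\mu)-\alpha(k-1)\Delta-O(N^{-1/3})
=-\frac{\Phi_y(\mu)}y-O(N^{-1/3}).\qedhere
\]
\end{proof}

{\raggedright
}

\end{document}
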